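# Size-decreasing Approval Rules: Shorter Proofs that Size Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Allouche, Lang and Yger characterized the approval Mallows noise models whose maximum likelihood rule gives more weight to smaller ballots. We give a shorter proof of their theorem, in which one inequality replaces the explicit profiles and their score tables. The proof holds for every fixed number $n\ge3$ of voters and for all real weights. This includes negative weights, which the theorem allows but on which the original argument can fail. We also give a short proof of their second theorem, on the growth of the expected ballot size with the noise, with the optimal constant $1/3$ in place of $1/2$.

## 1 Introduction

When approval ballots are noisy reports about a correct alternative, the size of a ballot says something about how far it can be trusted. Allouche, Lang and Yger (2022a), henceforth ALY, made this precise. Their main result (Theorem 2 in their paper) determines exactly when the maximum likelihood rule of an anonymous Mallows noise is a weighted approval rule whose weights decrease with ballot size.

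The likelihood directly supplies one weight vector for the rule. The difficulty is that, for a fixed number of voters, very different weight vectors can define the same rule. One must show that if one of them is decreasing, then all of them are.

ALY do so by separating three alternatives from more than three, and the first pair of ballot sizes from the later ones. They build two families of profiles and tabulate the score of every alternative in each. The winners they read from these tables are correct for nonnegative weights, but not in general (Example 1 below).

We keep their idea of setting two ballots of consecutive sizes against each other, and observe that it does not matter how these ballots overlap. A single bound disposes of all third alternatives. For nonnegative weights, the converse becomes one paragraph with no case distinction. A few more words cover weights of any sign.

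Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the characterization. Section 5 proves the result on expected ballot size, and Section 6 concludes. No result of ALY is used.

## 2 Related Work

**Epistemic social choice.** The link between scoring rules and maximum likelihood estimators is standard (Conitzer and Sandholm 2005; Pivato 2013). For approval ballots, Procaccia and Shah (2015) take the ground truth to be a ranking, and Allouche, Lang and Yger (2022b) take it to be a set of winners.

The only earlier proofs we know of the two theorems below are those of ALY. From them we take the reduction of the likelihood to a weighted approval score. We also take the idea of completing two test ballots with $n-2$ copies of a pair $\{a,b\}$. What we add is the uniform bound on the other scores and the choice between this pair and its complement. Section 5 uses two classical tools: the covariance formula for the derivative of a mean in an exponential family, and Chebyshev's association inequality.

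**Size approval rules.** Alcalde-Unzu and Vorsatz (2009) introduced and axiomatized these rules, with nonnegative, weakly decreasing weights. Bardal and Endriss (2025) give further characterizations, and Dong and Lederer (2024) treat committee elections. That literature lets the electorate vary, whereas here the number of voters is fixed.

## 3 Framework

There are $n$ voters and a set $\mathcal X$ of $m\ge2$ alternatives, one of which is the ground truth $a^*$. As in ALY, a *ballot* is a subset of $\mathcal X$ other than $\emptyset$ and $\mathcal X$. A *profile* is a list $(A_1,\dots,A_n)$ of ballots.

A *neutral* noise is specified by a real function of the form
$$d(x,A)=\psi_d\big(\mathbf 1\{x\in A\},|A|\big).$$
Given the ground truth, voters act independently, and a voter with parameter $\phi>0$ casts the ballot $A$ with probability
$$P_{\phi,d}(A\mid a^*=x)=\frac1\beta\,\phi^{d(x,A)}.$$
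By symmetry, the normalizing factor $\beta$ does not depend on $x$. We put
$$\Delta\psi_d(j)=\psi_d(0,j)-\psi_d(1,j),\qquad 1\le j\le m-1.$$
Throughout, *decreasing* means strictly decreasing on $\{1,\dots,m-1\}$.

## 4 Anonymous Noise and Size-decreasing Rules

Here all voters have the same parameter $\phi\in(0,1)$.

**Definition 1 (Size Approval Rule).** For $w\in\mathbb R^{m-1}$, the rule $v_w$ maps each profile to the set of alternatives maximizing
$$app_w(x)=\sum_{i:\,x\in A_i}w_{|A_i|}.$$
These alternatives *win* and the others *lose*. A rule is *size-decreasing* if it equals $v_w$, on all $n$-voter profiles, for some decreasing $w$.

**Definition 2 (Maximum Likelihood Rule).** The rule $\zeta_d$ maps each profile to the set of alternatives $x$ maximizing $\prod_iP_{\phi,d}(A_i\mid a^*=x)$.

**Theorem 1 (ALY, Theorem 2).** *Fix $n\ge3$. Then $\zeta_d$ is size-decreasing if and only if $\Delta\psi_d$ is decreasing.*

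*Proof.* Write $u_j=\Delta\psi_d(j)$. Since $d(x,A)=\psi_d(0,|A|)-u_{|A|}\mathbf 1\{x\in A\}$, the likelihood of $x$ is $\phi^{-app_u(x)}$ times a positive factor independent of $x$. Hence $\zeta_d=v_u$.

$\Longleftarrow$: Take $w=u$.

$\Longrightarrow$: Suppose $v_u=v_w$ with $w$ decreasing, and fix $1\le j\le m-2$. Take distinct alternatives $a,b$, any ballot $A$ of size $j$ containing $a$ but not $b$, and any ballot $B$ of size $j+1$ containing $b$ but not $a$. As $w$ is decreasing,
$$t:=\max(w_2,\,-w_{m-2})\ \ge\ \max(w_{j+1},\,-w_j).\tag{1}$$

If $t<0$, then $w_j>0>w_{j+1}$. So $a$ wins and $b$ loses in both $(A,\dots,A)$ and $(B,\dots,B)$, which forces $u_j>0>u_{j+1}$.

If $t\ge0$, consider the profile $(A,B,C,\dots,C)$, where $C=\{a,b\}$ if $t=w_2$ and $C=\mathcal X\setminus\{a,b\}$ otherwise. Under $w$, each copy of $C$ gives $a$ and $b$ exactly $t$ more than any other alternative. From $A$ and $B$ together, $a$ receives $w_j$, $b$ receives $w_{j+1}<w_j$, and by (1) nobody receives more than
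$$\max(0,\ w_j,\ w_j+w_{j+1})\ \le\ w_j+t.$$
There is at least one copy of $C$, so $a$ wins and $b$ loses. The same holds under $u$, and therefore
$$u_j-u_{j+1}=app_u(a)-app_u(b)>0.\qquad\square$$

**Interpretation:** The ballots $A$ and $B$ encode the comparison of two weights as a contest between $a$ and $b$. The other voters only need to lift this contest to the top. They do so either by approving the pair with a positive weight or by approving everything else with a negative one. When all weights are nonnegative, we always have $t=w_2\ge0$ and $C=\{a,b\}$.

**Conventions:** ALY write their rules as an $\arg\max$ without naming a tie-breaking method, and we have kept all maximizers. The proof also applies if both rules break ties by a fixed priority order. Choose $b$ first and $a$ second in that order. Then $v_w$ elects $a$ in each profile used above, and $v_u$ can do so only if $app_u(a)>app_u(b)$. Allowing empty or full ballots changes nothing either: they shift all scores equally, and the converse never uses them.

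The first example shows why the pair $\{a,b\}$ alone is not enough.

**Example 1.** Let $\mathcal X=\{a,b,c\}$, $w=(1,-1)$ and $n=6$. ALY use the profile made of $\{a\}$, $\{b,c\}$ and four copies of $\{a,b\}$, and infer from $w_1>w_2$ that $a$ wins. But $a,b,c$ score $-3,-5,-1$, so $c$ wins. Negative weights are allowed by their definition, and they do occur: the Condorcet rule in their experiments gives negative weight to every ballot of size greater than $m/2$.

The second example shows that three voters are needed.

**Example 2.** Let $n=2$, $m=4$, $w=(3,2,1)$ and $u=(3,1,2)$. If the two ballots meet, their intersection is the winning set under both vectors. If they are disjoint, then they have equal sizes or one is a singleton, so $u$ and $w$ order their weights in the same way. Thus $v_u=v_w$, although $u$ is not decreasing.

## 5 Separable Noise and Expected Ballot Size

Voters may now have different parameters. We consider one voter, with parameter $\phi\in(0,\infty)$ and random ballot $A$. The noise is *separable*, meaning that
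$$\psi_d(s,k)=f(s)+g(k).$$
As in ALY, we assume $\Delta f=f(0)-f(1)>0$.

ALY (Theorem 3) prove that the expected size of $A$ is nondecreasing in $\phi$ whenever $g(k)-g(\ell)\ge\frac{k-\ell}{2}\Delta f$ for all $1\le \ell<k\le m-1$. The following statement contains theirs.

**Theorem 2.** *If $g(k+1)-g(k)\ge\frac13\Delta f$ for all $1\le k\le m-2$, then*
$$\frac{\partial\,\mathbb E_{\phi,d}[|A|]}{\partial\phi}\ge0.$$

*Proof.* The law of $K=|A|$ does not depend on the ground truth, so fix $a^*=a$. Let $D=d(a,A)$ and $\mu_k=\mathbb E[D\mid K=k]$. For every ballot $S$ we have $\phi\,\partial_\phi P(S)=(d(a,S)-\mathbb E[D])\,P(S)$. Hence, with $K'$ an independent copy of $K$,
$$\phi\,\partial_\phi\mathbb E[K]=\operatorname{Cov}(K,D)=\operatorname{Cov}(K,\mu_K)=\tfrac12\,\mathbb E\big[(K-K')(\mu_K-\mu_{K'})\big].$$
It therefore suffices to show that $\mu_k$ is nondecreasing in $k$.

We have $\mu_k=f(0)+g(k)-q_k\Delta f$, where $q_k=P(a\in A\mid K=k)$. A fraction $k/m$ of the ballots of size $k$ contain $a$, so
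$$\frac{q_k}{1-q_k}=\frac{k}{m-k}\,\phi^{-\Delta f}.$$
Call these odds $r$. When $k\le m-2$ is increased by one, the numerator $k$ at most doubles and the denominator $m-k$ at most halves. The new odds are thus at most $4r$, and
$$q_{k+1}-q_k\le\frac{4r}{1+4r}-\frac r{1+r}=\frac{3r}{9r+(1-2r)^2}\le\frac13.$$
It follows that $\mu_{k+1}-\mu_k\ge g(k+1)-g(k)-\frac13\Delta f\ge0$. $\square$

ALY instead expand products of binomial sums for every pair of sizes, minimize an auxiliary function of $\phi$, and bound a quotient of square roots. That quotient is at most $1/3$ at consecutive sizes, so the better constant can also be extracted from their calculation. Conditioning on the size makes the calculation unnecessary.

**Example 3.** For $m=3$ and $\phi=1$, the size $K$ is uniform on $\{1,2\}$, with $q_1=\frac13$ and $q_2=\frac23$. The derivative of $\mathbb E[K]$ equals
$$\tfrac14\big(g(2)-g(1)-\tfrac13\Delta f\big).$$
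So no constant smaller than $1/3$ works for all $m$.

## 6 Conclusion

The characterization of size-decreasing maximum likelihood rules follows from one bound on the scores produced by two ballots, for every $n\ge3$ and for weights of any sign. The monotonicity of the expected ballot size follows from one bound on conditional probabilities: increasing the size by one raises the chance that the ballot contains the truth by at most $1/3$. Examples 2 and 3 show that neither threshold can be lowered in general.
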